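\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\question}[1]{\begin{center}\fbox{\parbox{0.7\linewidth}{#1}}\end{center}}

\title{The Limits of Iterate Averaging for\\ User-Level Private Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

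\begin{document}
\maketitle

\begin{abstract}
We ask how accurate iterate averaging can be in $d$-dimensional stochastic convex optimization (SCO) with user-level differential privacy (DP), when each of $n$ users holds $m$ samples. In each phase of the linear-time algorithm of Lowy, Liu and Asi (2024), groups of fresh users run SGD separately and the server publishes a noisy average of their iterates. Its excess risk is $\widetilde O(\sqrt d/(\eps\sqrt{nm}))$. First, we retune this algorithm to obtain
\[
\widetilde O\left(\frac{\sqrt d}{\eps n\sqrt m}+\frac{d^{1/4}}{\sqrt{\eps nm}}\right).
\]
Second, and mainly, we prove that in high dimension this rate \textit{cannot be improved} by averaging over polylogarithmically many phases. The lower bound holds for smooth losses and allows \textit{unlimited local computation, messages of any dimension, and arbitrary post-processing}. In this regime, averaging is therefore optimal up to logarithms exactly when $n\le\widetilde O(\sqrt d/\eps)$. Third, with polynomially more users, a polynomial gap to the optimal rate remains for \textit{every} number of phases.
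\end{abstract}

\section{Introduction}

A common way to learn from distributed data is to train several models separately and average them. The method suits \textit{differential privacy}~\cite{DMNS06}: if the models are close to each other, a little noise hides the contribution of any one of them, however it was trained. This idea underlies sample-and-aggregate~\cite{NRS07} and private federated averaging~\cite{MRTZ18}. It is especially attractive for \textit{user-level} DP, which protects all of a person's samples at once.

We study its accuracy in SCO. Each of $n$ users holds $m$ i.i.d.\ samples from an unknown distribution $P$. The goal is to minimize $F(x):=\E_{z\sim P}f(x,z)$ over a convex set $\XX\subset\R^d$, and the \textit{excess risk} of an output $\hat x$ is $\E F(\hat x)-F^*$, where $F^*:=\min_\XX F$. Two quantities will recur:
\[
\gamma:=\frac{\sqrt d}{\eps n\sqrt m},\qquad\qquad \alpha:=\frac{d^{1/4}}{\sqrt{\eps nm}}.
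\]
The optimal excess risk under user-level DP is $\widetilde\Theta(1/\sqrt{nm}+\gamma)$~\cite{LSA21,AL24}. Note that $\alpha/\gamma=(\eps n/\sqrt d)^{1/2}$.

Lowy, Liu and Asi~\cite{LLA24} gave a linear-time algorithm based on averaging. Each phase splits a fresh batch of users into $C\approx1/\eps$ groups, runs SGD in each group, removes outlying iterates, and adds Gaussian noise to the average. The excess risk is $\widetilde O(\sqrt n\,\gamma)$. This matches an earlier bound of~\cite{BS23} under much weaker assumptions. Later work treats linear time in $\ell_\infty$ geometry~\cite{GKLM25}, heavy tails~\cite{Low26}, and black-box evaluation~\cite{AAS26}. The authors of~\cite{LLA24} suggest that working with iterates in place of gradients will be central to reaching the optimal rate in linear time. Their design leaves much room for change: the number of groups, the local solver, the content of the messages, and the server's update. So we ask:

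\question{\textbf{Question 1.} What is the \textit{smallest} excess risk that averaging can reach in polylogarithmically many phases?}

\paragraph{Contribution 1.} The answer is $\widetilde\Theta(\gamma+\alpha)$ in high dimension, meaning $\eps nm\le d^{3/2}$ and $\eps n\le d/\mathrm{polylog}(nm)$. The upper bound is a short modification of~\cite{LLA24} (Theorem~\ref{thm:upper}). Our main result is the matching lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). It is information-theoretic: each group sees its loss functions in full and may send any function of them. The hard losses satisfy the smoothness assumption of~\cite{LLA24}. Thus, when $n\ge\sqrt d/\eps$, \textit{their factor $\sqrt d$ can be lowered to $d^{1/4}$, and no further}. See Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Excess risk & $m=n$, $d=n^{3/2}$\\
\midrule
Averaging, \cite[Algorithm 1]{LLA24} & $\sqrt d/\sqrt{nm}$ & $n^{-1/4}$\\
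\textbf{Averaging, our upper and lower bounds} & $d^{1/4}/\sqrt{nm}$ & $n^{-5/8}$\\
Unrestricted algorithms \cite{LSA21,AL24} & $\sqrt d/(n\sqrt m)$ & $n^{-3/4}$\\
\bottomrule
\end{tabular}
\caption{Rates in high dimension, for $\eps=1$ and $n\ge\sqrt d$, without logarithms.}\label{tab}
\end{table}

Since each user is read only once, a one-pass algorithm can afford polynomially many phases. This raises a second question:

\question{\textbf{Question 2.} Can averaging reach the \textit{optimal} rate by using more phases?}

\paragraph{Contribution 2.} It cannot. Suppose $\eps=1$, that $d$ is polynomially between $n$ and $n^2$, and that $d$ and the squared smoothness parameter are polynomially larger than $m$. Then every averaging algorithm loses a polynomial factor in $n$, whatever its number of phases (Theorem~\ref{thm:all}).

\paragraph{Earlier lower bounds.} The closest result is due to Menart and Nikolov~\cite{MN25}. For non-smooth losses, they show that an optimizer with a private gradient oracle needs $\widetilde\Omega(\min\{\sqrt d/r^2,d\})$ queries to reach risk $r\gtrsim1/\sqrt d$. Our bound has the same form $\sqrt d/r^2$, but it counts samples. Their oracle privatizes a \textit{non-adaptive} batch of gradients, which excludes local SGD. We allow any local computation and restrict the aggregation instead, so the two models are incomparable.

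Without privacy, the bias of one-shot averaging is well known~\cite{SSZ14}. The multi-round lower bounds of~\cite{AS15} restrict iterates to a span, and those of~\cite{WBSS21} limit the oracle calls per round. The same paper~\cite{AS15} has a one-round bound for arbitrary messages of about $d^2$ bits. The federated bound of~\cite{APP26} measures the Fisher information lost to privacy. We use an argument of that kind when there are few groups, but it cannot exceed the optimal rate when there are many.

\subsection{Techniques}

Consider $C$ groups with $T\approx nm/C$ samples each. A group's iterate has error about $1/\sqrt T$, and averaging need not reduce this bias. The privacy noise contributes $\sqrt d/(\eps C\sqrt T)$. The two terms balance at $C=\sqrt d/\eps$, where both equal $\alpha$. The difficulty is to show that no use of the messages can remove the bias. For example, groups could send Hessians, bias corrections, or an encoding of their data.

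Our hard instance hides a chain of random rotations $O_1,\dots,O_\ell$. Any good solution is correlated with $O_\ell\cdots O_1e_1$. Each sample carries a weak, independent signal about each rotation. A large group can compute the product alone, but there are too few large groups to publish it privately.

For small groups, we show that the sum of the messages \textit{nearly separates} into terms that each depend on one rotation. To do so, we publish $J$ auxiliary datasets and expand each expected message to first order around them. This is the one-step expansion used in nonparametric estimation~\cite{KKP15}. Its error is of order $1/J$ times the standard deviation of the message, regardless of the message's dimension. The total error is then about $\eps C/J$, which is below $\sqrt d$ once $J\approx\eps C/\sqrt d$. The auxiliary data amount to $JT\approx1/\alpha^2$ samples, for any $C$. We make the signal just too weak to be learned from that many samples.

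What remains is a continuous version of pointer chasing~\cite{NW93}. Each player holds one rotation, and an all-seeing helper posts the error terms. We show that each round advances one link of the chain. We measure progress in Wasserstein distance, which rotations preserve. Errors therefore add along the chain, and we lose only a polynomial in the number of phases.

\subsection{Preliminaries}

\paragraph{Assumptions and Notation.} The set $\XX$ is a closed convex subset of the Euclidean unit ball, and $\Pi_\XX$ is the projection onto it. Each $f(\cdot,z)$ is convex and $1$-Lipschitz. It is $\beta$-\textit{smooth} if its gradient is $\beta$-Lipschitz. For Lipschitz constant $L$ and radius $R$, multiply all risks by $LR$ and read $\beta$ as $\beta R/L$. We take $\eps\le1$ and $\delta\le1/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\widetilde O,\widetilde\Theta$ also hide logarithms of $n,m,d,1/\delta$.

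\paragraph{Differential Privacy.} An algorithm $\mathcal A$ is $(\eps,\delta)$-\textit{user-level DP} if $\Pr(\mathcal A(D)\in S)\le e^\eps\Pr(\mathcal A(D')\in S)+\delta$ for every event $S$, whenever $D$ and $D'$ differ only in the samples of one user.

\begin{definition}[Averaging algorithm]\label{def:avg}
A $(k,C)$-\textit{averaging scheme} has a random seed $\omega$, independent of the data. It also has fixed, disjoint, nonempty groups $D_{t,g}$ for $t\in[k]$ and $g\in[C]$, each with at most $n/C$ users. In phase $t$ it publishes
\[
Y_t=\sum_{g=1}^Ca_{t,g}+Z_t,\qquad Z_t\sim\mathcal N(0,I).
\]
The \textit{message} $a_{t,g}$ is any measurable function of $(D_{t,g},\omega,Y_{<t})$, in any finite dimension. The output is any $\XX$-valued function of $(\omega,Y_1,\dots,Y_k)$. We require that, for every $P$, $t$ and $g$,
\begin{equation}\label{eq:cal}
\E\|a_{t,g}-a'_{t,g}\|^2\le\eps^2,
\end{equation}
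where $a'_{t,g}$ is recomputed on an independent copy of $D_{t,g}$.

A $(k,C)$-\textit{averaging algorithm} is one for which there is a scheme such that, for every $P$, the two outputs are within total variation distance $1/4$.
\end{definition}

The noise scale is absorbed into the messages. Condition~\eqref{eq:cal} says that the noise hides the typical change of one message. It is weaker than the worst-case sensitivity bound of the Gaussian mechanism. The slack of $1/4$ accommodates outlier removal and halting tests that rarely act on i.i.d.\ data. Disjointness gives $kC\le n$.

Algorithm 1 of~\cite{LLA24} fits the definition, with $a_{t,g}=\tilde x_{t,g}/(C\sigma_t)$ in their notation. Indeed, its noise satisfies $\sigma_t\ge\tau_t/(\eps C)$, two independent runs are within $\tau_t$ in root mean square (Lemma~\ref{lem:sgd}), and its tests act with probability $O(1/(nm))$. Clipped federated averaging on disjoint cohorts also fits, with any client and server optimizers.

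\subsection{Roadmap}
Section~\ref{sec:upper} gives the improved algorithm, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:all} removes the limit on the number of phases. Section~\ref{sec:concl} lists open questions. The appendices contain the remaining proofs.

\section{A linear-time averaging algorithm with excess risk $\approx\gamma+\alpha$}\label{sec:upper}

We keep the structure of~\cite[Algorithm 1]{LLA24}, which uses the localization of~\cite{FKT20}, and enlarge the number of groups. For a short privacy proof, we use the deterministic weights of~\cite{AL22} in place of random outlier removal~\cite{TCK22,AL24}. Set
\begin{gather*}
k=\lceil\log_2(nm)\rceil,\qquad C_0=\lceil32\log(nm/\delta)/\eps\rceil,\qquad T=m\lfloor n/(kC)\rfloor,\\
\Lambda=\sqrt{384\log(nm)},\qquad s=\frac{60\sqrt{\log(2/\delta)}}{\eps C},\qquad \Gamma=\frac{1+\sqrt d\,s\Lambda}{\sqrt T}.
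\end{gather*}

\paragraph{Algorithm 1.} Start at any $x_0\in\XX$. For $t=1,\dots,k$:
\begin{enumerate}
\item Set $\eta_t=2^{1-t}/(\Gamma T)$ and $\tau_t=\Lambda\eta_t\sqrt T$. Form $C$ fresh groups of $T/m$ users.
\item In group $g$, run one pass of projected SGD from $x_{t-1}$ with step size $\eta_t$. Let $y_g$ be the average iterate.
\item Let $h_g=|\{g':\|y_g-y_{g'}\|\le\tau_t\}|$, $w_g=\max\{0,3h_g/C-2\}$, and $W=\sum_gw_g$.
\item If $W=0$ or $W+\mathrm{Lap}(8/\eps)<3C/4$, halt and output $x_0$.
\item Set $x_t=\Pi_\XX\big(\sum_gw_gy_g/W+\mathcal N(0,s^2\tau_t^2I)\big)$.
\end{enumerate}
Output $x_k$.

\begin{theorem}[Privacy and utility of Algorithm 1]\label{thm:upper}
Let $n\ge2$ and $C_0\le C\le n/k$. Algorithm 1 is an $(\eps,\delta)$-user-level DP $(k,C)$-averaging algorithm. It uses at most $nm$ subgradients, and
\[
\E F(x_k)-F^*\le\widetilde O\left(\sqrt{\frac C{nm}}+\frac{\sqrt d}{\eps\sqrt{Cnm}}\right).
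\]
For $C=\min\{\lfloor n/k\rfloor,\max\{C_0,\lceil\sqrt d/\eps\rceil\}\}$, this is $\widetilde O(\gamma+\alpha)$.
\end{theorem}

\begin{remark}[Cost and assumptions]
No smoothness is needed. As in~\cite{LLA24}, ``linear time'' refers to gradient evaluations. Step 3 takes a further $O(C^2d)$ arithmetic operations per phase.
\end{remark}

The proof is in Appendix~\ref{app:upper}.

\section{A matching lower bound for arbitrary local computation}\label{sec:lower}

\begin{theorem}[Lower bound for averaging]\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, let $\beta>0$, and let $\XX$ be the unit ball. There is a convex, $1$-Lipschitz, $\beta$-smooth loss such that every $(k,C)$-averaging algorithm satisfies:
\begin{itemize}
\item[(a)] For some $P$,
\[
\E F(\hat x)-F^*\ge c\min\left\{1,\frac{\sqrt d}{\eps\sqrt{Cnm}}\right\}.
\]
\item[(b)] If $\sqrt d\le\eps C\le cd/k^6$, then for some $P$,
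\[
\E F(\hat x)-F^*\ge ck^{-10}\min\{\alpha,\ \beta\alpha^2,\ \sqrt d\,\alpha^2\}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}[The best choice of groups]\label{cor:tight}
In the setting of Theorem~\ref{thm:lower}, suppose $\eps n\le cd/k^6$. For every $C$, every $(k,C)$-averaging algorithm has worst-case excess risk
\[
\gtrsim\min\left\{1,\ \sqrt k\,\gamma+k^{-10}\min\{\alpha,\beta\alpha^2,\sqrt d\,\alpha^2\}\right\}.
\]
If also $\eps nm\le d^{3/2}$ and $\beta\ge1/\alpha$, the inner minimum equals $\alpha$. For polylogarithmic $k$, this matches Theorem~\ref{thm:upper} up to logarithms.
\end{corollary}

\begin{proof}
Since $C\le n/k$, part (a) gives $\min\{1,\sqrt k\gamma\}$. If $\eps C<\sqrt d$, it also gives $\min\{1,\alpha\}$. Otherwise part (b) applies. Finally, $\sqrt d\,\alpha\ge1$ is equivalent to $\eps nm\le d^{3/2}$.
\end{proof}

\begin{remark}[Consequences for the algorithm of~\cite{LLA24}]
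That algorithm is analyzed for $\beta\le\sqrt{\eps dnm}$, and $1/\alpha$ is below this threshold. So Corollary~\ref{cor:tight} applies within its loss class. Part (a) shows in addition that the choice $C\approx1/\eps$ forces risk about $\sqrt{d/(\eps nm)}$, whatever the local solver.
\end{remark}

Part (a) follows from linear losses. For part (b), we write $x=(x_0,\dots,x_\ell)$ in blocks of dimension $p$, with $\ell=k+2$. We then build smooth losses whose expectation behaves like
\[
-\lambda\langle e_1,x_0\rangle+w\sum_{j=1}^\ell\|x_j-O_jx_{j-1}\|^2 .
\]
A sample reveals only a few random rows of each residual map. Two lemmas drive the proof. The first separates a message into contributions from single rotations.

\begin{lemma}[Linearization]\label{lem:lin}
Let $a$ be a vector-valued function with mean $\bar a$ and variance $V=\E\|a-\bar a\|^2$ under $Q_1\otimes\dots\otimes Q_\ell$. Independently for each $j$, let $\widehat Q_j$ be the empirical measure of $J\ge4$ independent draws from $Q_j$. Define
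\[
\hat a=\int a\,d\Big(\bigotimes_i\widehat Q_i\Big),\qquad \mu_j=\int a\,d\Big(Q_j\otimes\bigotimes_{i\ne j}\widehat Q_i\Big)-\hat a .
\]
Then $\E\|\mu_j\|^2\le V/J$ and $\E\|\hat a+\sum_j\mu_j-\bar a\|^2\le V/J^2$.
\end{lemma}

The point is that $\mu_j$ can be computed from the draws and $Q_j$ alone. This lets us simulate an averaging scheme in the following game.

\paragraph{The chasing game.} Player $j\in[\ell]$ holds $O_j$. These matrices are independent and Haar distributed on $SO(p)$, with $p\ge3$. Put $\Theta=(O_1,\dots,O_\ell)$, $v_0=e_1$, and $v_j=O_jv_{j-1}$. A public board initially holds a seed independent of $\Theta$.

There are $\ell-1$ rounds. In each, every player posts a message computed from its own matrix, the board at the start of the round, and fresh randomness. A helper who sees everything then posts a hint. The \textit{cost} of a player's message is its mutual information with $\Theta$, given the board at the start of the round. The cost of a hint is its mutual information with $\Theta$, given everything posted before it.

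\begin{lemma}[Vector chasing]\label{lem:chase}
Suppose each player's messages cost at most $B$ in total, and the hints cost at most $\Delta$ in total. If $y\in\R^p$ is computed from the final board and $\|y\|\le1$, then
\[
\big(\E\langle y,v_\ell\rangle^2\big)^{1/2}\lesssim\ell\left(\frac{\sqrt B}p+\sqrt{\frac{\Delta+1}p}\right).
\]
\end{lemma}

The players may thus reveal nearly $p^2$ nats each, while the helper must stay below about $p$. Definition~\ref{def:avg} places no limit on message length. These information bounds come from the privacy noise, through~\eqref{eq:cal}. Appendix~\ref{app:lower} proves both lemmas and Theorem~\ref{thm:lower}.

\section{A polynomial gap for every number of phases}\label{sec:all}

Part (b) weakens as $k$ grows. However, more phases leave fewer groups in each phase, which strengthens part (a).

\begin{theorem}[More phases do not reach the optimal rate]\label{thm:all}
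Fix $\theta\in(0,1/2)$, and let $n$ be sufficiently large in terms of $\theta$. Suppose
\[
\eps=1,\qquad n^{1+\theta}\le d\le n^{2-\theta},\qquad \min\{\beta^2,d\}\ge n^\theta m.
\]
For the loss of Theorem~\ref{thm:lower} and all $k$ and $C$, every $(k,C)$-averaging algorithm has worst-case excess risk $\gtrsim n^{\theta/84}\gamma$. The optimal rate in this range is $\widetilde\Theta(\gamma)$.
\end{theorem}

\begin{proof}
The assumptions give $1/\gamma\ge n^{\theta/2}$, $\alpha/\gamma\ge n^{\theta/4}$, and $\min\{\beta,\sqrt d\}\alpha^2/\gamma\ge n^{\theta/2}$. If $k\ge n^{\theta/42}$, Theorem~\ref{thm:lower}(a) gives risk $\gtrsim\min\{1,\sqrt k\gamma\}\ge n^{\theta/84}\gamma$. Otherwise $n\le cd/k^6$ for large $n$. Corollary~\ref{cor:tight} then gives risk $\gtrsim\min\{1,k^{-10}n^{\theta/4}\gamma\}\ge n^{\theta/84}\gamma$. The last claim holds because $d\ge n$ implies $\gamma\ge1/\sqrt{nm}$.
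\end{proof}

\begin{remark}[Leaving the model]
Algorithm 3 of~\cite{LLA24} attains the optimal rate by reusing users over many steps. For $m=1$ and sufficiently smooth losses, phased SGD~\cite{FKT20} attains it on disjoint batches. It does so by calibrating the noise to one sample inside a single run, so it violates~\eqref{eq:cal}.
\end{remark}

\section{Conclusion}\label{sec:concl}

In high dimension and with polylogarithmically many phases, the best excess risk of iterate averaging is $\widetilde\Theta(\gamma+\alpha)$. Averaging is optimal for up to about $\sqrt d/\eps$ users. Beyond that point, its risk falls like $1/\sqrt n$, while the optimal privacy term falls like $1/n$. Better local solvers and richer messages do not change this.

Three questions remain. Does $\alpha$ stay a lower bound for polynomially many phases? Does it survive when a few very large groups are mixed with many small ones, or when users are reused for a few phases? What is the exact rate when $\min\{\beta,\sqrt d\}<1/\alpha$?

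\appendix
\section*{Appendix}

\section{More Preliminaries}

Information is measured in nats. We write $W_2$ for the quadratic Wasserstein distance in the Euclidean or Frobenius norm, and $\Unif$ for the uniform law on the unit sphere $S^{p-1}$. For matrices, $\|\cdot\|$ is the operator norm. We use four standard facts.

\begin{itemize}
\item[(F1)] Let $Z\sim\mathcal N(0,\sigma^2I)$ be independent of $(X,\Theta,\cH)$, and let $b$ be a function of $\cH$. Then $I(\Theta;X+Z\mid\cH)\le\E\|X-b\|^2/(2\sigma^2)$. This follows by comparing $X+Z$ with $b+Z$ in KL divergence.
\item[(F2)] If $S\sim\mathcal N(0,\sigma^2I)$, then $\E\|\E[S\mid Y]\|^2\le2\sigma^2I(S;Y)$ for every $Y$. This follows from the Donsker--Varadhan formula.
\item[(F3)] Let $p\ge3$, and let $\mu$ be Haar measure on $SO(p)$ or the product $\Unif^{\otimes p}$. Every probability measure $\nu$ on the same space satisfies $W_2^2(\nu,\mu)\lesssim\mathrm{KL}(\nu\|\mu)/p$. Both spaces have Ricci curvature at least $(p-2)/4$, and hence a log-Sobolev inequality~\cite[Chapter 5]{Mec19}. That inequality implies the stated one~\cite{OV00}.
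\item[(F4)] A standard Gaussian $q\times r$ matrix has norm at most $\sqrt q+\sqrt r+t$, except with probability $e^{-t^2/2}$. A $p\times p$ matrix with independent columns from $\Unif$ has norm $O(1)$, except with probability $2e^{-p}$. See~\cite[Sections 4.6 and 7.3]{Ver18}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The next lemma removes smoothness from~\cite[Lemma 2.3]{LLA24}. The use of monotonicity for this purpose appears in~\cite{BFGT20,ALS22}.

\begin{lemma}\label{lem:sgd}
Let $y,y'$ be the average iterates of two independent runs of $T$ steps of one-pass projected SGD, with the same starting point and step size $\eta$. Then $\E\|y-y'\|^2\le4\eta^2T$. If $\tau^2\ge8\eta^2T$, then $\Pr(\|y-y'\|>\tau)\le\exp(-\tau^2/(128\eta^2T))$.
\end{lemma}

\begin{proof}
Let $u_i$ be the difference of the iterates at step $i$, and let $g_i,g_i'$ be the stochastic subgradients. Then
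\[
\|u_{i+1}\|^2\le\|u_i\|^2+\xi_i+4\eta^2,\qquad \xi_i:=-2\eta\langle u_i,g_i-g_i'\rangle .
\]
By convexity of $F$, the conditional mean of $\xi_i$ is nonpositive. Hence $\E\|u_i\|^2\le4\eta^2T$. Now stop the first time $\|u_i\|>\tau$. Before then $|\xi_i|\le4\eta\tau$, and stopping requires $\sum_i\xi_i\ge\tau^2/2$. Azuma's inequality bounds the probability of this by the stated quantity. Both claims pass to the average iterate by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Privacy.} The phases use disjoint users, so it suffices to consider one phase with $x_{t-1}$ fixed. Changing a user changes one point $y_g$. Its weight moves by at most $1$, and every other weight by at most $3/C$. So $|W-W'|\le4$, and the noisy comparison in Step 4 is $\eps/2$-DP. If $W,W'<C/2$, both runs halt except with probability $e^{-\eps C/32}\le\delta$, which suffices.

Suppose instead that $\max\{W,W'\}\ge C/2$. Both totals are then positive, as $C>8$. A point with positive weight in either run has more than $2C/3-1$ neighbors among the $C-1$ unchanged points. Any two such points therefore share a neighbor and lie within $2\tau_t$.

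As measures on the $C+1$ points, the two weight vectors differ by at most $5$ in $\ell_1$. After normalization, they are within total variation distance $10/C$. So the weighted means differ by at most $20\tau_t/C$. The Gaussian mechanism~\cite[Theorem A.1]{DR14} makes Step 5 $(\eps/2,\delta)$-DP, and composition finishes the proof.

\textbf{Averaging form.} Consider the scheme that skips Step 4 and sets every $w_g=1$. Its messages are $y_g/(Cs\tau_t)$, and they satisfy~\eqref{eq:cal} by Lemma~\ref{lem:sgd}. In each phase, Algorithm 1 departs from this scheme with probability at most
\[
C^2(nm)^{-3}+e^{-\eps C/32}\le2/(nm).
\]
The total is at most $2k/(nm)\le1/4$.

\textbf{Excess risk.} In the scheme, let $\bar x_t$ be the mean of the $y_g$ in phase $t$, and let $\bar x_0$ minimize $F$. Put $r_t=2^{1-t}$. We have $\E\|x_t-\bar x_t\|^2\le r_t^2$, because $\sqrt d\,s\tau_t\le\Gamma T\eta_t=r_t$. The point $\bar x_{t-1}$ is independent of the data in phase $t$. So the usual SGD guarantee and $\Gamma^2T\ge1$ give
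\[
\E[F(\bar x_t)-F(\bar x_{t-1})]\le\frac{r_{t-1}^2}{2\eta_tT}+\frac{\eta_t}2\le\frac52\,\Gamma r_t .
\]
Summing over $t$, the scheme has excess risk at most $5\Gamma+r_k$. Algorithm 1 loses at most $4k/(nm)$ more. Substituting $T\ge nm/(2kC)$ proves the bound.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:lin}}

Write the Hoeffding decomposition~\cite{Hoe48} as $a=\sum_{S\subseteq[\ell]}a_S$. The term $a_S$ depends only on the coordinates in $S$, and it integrates to zero in each of them. Also $a_\emptyset=\bar a$ and $\sum_{S\ne\emptyset}\E\|a_S\|^2=V$.

Let $\hat a_S$ be the integral of $a_S$ against the empirical measures. It is an average of $J^{|S|}$ pairwise orthogonal copies of $a_S$, so
\[
\E\|\hat a_S\|^2=J^{-|S|}\,\E\|a_S\|^2.
\]
The $\hat a_S$ for different $S$ are orthogonal too. Integrating coordinate $j$ against $Q_j$ removes exactly the terms with $j\in S$. Therefore
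\[
\mu_j=-\sum_{S\ni j}\hat a_S,\qquad \hat a+\sum_j\mu_j-\bar a=\sum_{|S|\ge2}(1-|S|)\,\hat a_S .
\]
Both bounds follow, since $(r-1)^2J^{-r}\le J^{-2}$ for integers $r\ge2$ and $J\ge4$. \qed

\subsection{Proof of Lemma~\ref{lem:chase}}

We first treat one rotation. Side information $\cF$ may say a lot about it, provided that the input vector is nearly independent of both.

\begin{lemma}\label{lem:one}
Let $O$ be Haar distributed on $SO(p)$. Let $\cF$ and $u$ be functions of a random variable $\cG$, with $u\sim\Unif$. Suppose
\[
I(O;\cF)\le B',\qquad I(O;\cG\mid\cF)\le\Delta,\qquad I(u;O,\cF)\le\Delta.
\]
Then $\E\,W_2^2(\Law(Ou\mid\cG),\Unif)\lesssim B'/p^2+(\Delta+1)/p$.
\end{lemma}

\begin{proof}
Given $(O,\cF)$, draw $p$ independent copies $\cG^1,\dots,\cG^p$ of $\cG$. Let $U$ be the matrix whose columns are their vectors $u^1,\dots,u^p$. Conditional independence gives
\[
I(O;\cG^1,\dots,\cG^p)\le B'+p\Delta.
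\]
Apply (F3) to the conditional law of $O$ given the copies. This yields a Haar matrix $O'$, independent of the copies, with $\E\|O-O'\|_F^2\lesssim B'/p+\Delta$.

By convexity of KL divergence,
\[
\mathrm{KL}(\Law(U)\|\Unif^{\otimes p})\le p\,I(u;O,\cF)\le p\Delta.
\]
So (F3) also yields $\widetilde U\sim\Unif^{\otimes p}$ with $\E\|U-\widetilde U\|_F^2\lesssim\Delta$. We always have
\[
\|(O-O')U\|_F\le\min\big\{2\sqrt p,\ \|O-O'\|_F\|\widetilde U\|+2\|U-\widetilde U\|_F\big\}.
\]
Use the second bound when $\|\widetilde U\|=O(1)$, and the first on the exceptional event in (F4). This gives
\[
\sum_{i=1}^p\E\|Ou^i-O'u^i\|^2\lesssim B'/p+\Delta+1 .
\]
For each $i$, the pair $(O,\cG^i)$ has the law of $(O,\cG)$, and $O'u^i$ is uniform given $\cG^i$. So each of the $p$ summands is at least $\E\,W_2^2(\Law(Ou\mid\cG),\Unif)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chase}]
Let $\cH_t$ be the board after $t$ rounds, and let $\Delta_t$ be the cost of the hints in those rounds. Define
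\[
o_j^2:=\E\,W_2^2\big(\Law(v_j\mid\cH_{j-1}),\Unif\big).
\]
Then $o_1=0$. We claim that for $1\le j<\ell$,
\begin{equation}\label{eq:step}
o_{j+1}\le o_j+O\Big(\sqrt B/p+\sqrt{(\Delta+1)/p}\Big).
\end{equation}
This suffices. Indeed, $v_\ell$ is within $o_\ell$ in $L^2$ of a uniform vector that is independent of the final board $\cH_{\ell-1}$. Hence $(\E\langle y,v_\ell\rangle^2)^{1/2}\le o_\ell+p^{-1/2}$.

Fix $j$. Write $O=O_{j+1}$, and let $\cR$ denote all the other matrices. Reveal the posts one at a time, with player $j+1$ first in each round. We track $I(O;\cR\mid\cH)$, where $\cH$ is the current board. It starts at zero.

A message $M$ of player $j+1$ is independent of $\cR$ given $(O,\cH)$. So
\[
I(O;\cR\mid\cH,M)\le I(O,M;\cR\mid\cH)=I(O;\cR\mid\cH).
\]
The same holds for the other players, with the roles of $O$ and $\cR$ exchanged. For a hint $M$,
\[
I(O;\cR\mid\cH,M)\le I(O;\cR\mid\cH)+I(O;M\mid\cR,\cH),
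\]
and the last term is at most the cost of the hint. Thus $I(O;\cR\mid\cH)$ never exceeds the cost of the hints posted so far.

Use an optimal coupling to generate $u$ from $(v_j,\cH_{j-1})$ and fresh randomness. Then $u\sim\Unif$ is independent of $\cH_{j-1}$, and $\E\|v_j-u\|^2=o_j^2$. Let $\cF$ consist of $\cH_{j-1}$ and the message of player $j+1$ in round $j$. Let $\cG=(\cH_j,u)$. We check the three hypotheses of Lemma~\ref{lem:one}, noting that $v_j$ is a function of $\cR$.
\begin{itemize}
\item We have $I(O;\cF)\le I(O;\cF\mid\cR)\le B+\Delta$. In the chain rule, the other players contribute zero, and every remaining post contributes at most its cost.
\item We have $I(O;\cG\mid\cF)\le I(O;\cR\mid\cF)+I(O;\cG\mid\cR,\cF)$. The first term is at most $\Delta_{j-1}$. Only the hint of round $j$ contributes to the second. The sum is at most $\Delta_j\le\Delta$.
\item Given $\cH_{j-1}$, the variables $u,\cR,O,\cF$ form a Markov chain in that order. Since $u$ is independent of $\cH_{j-1}$, we get $I(u;O,\cF)\le I(\cR;O\mid\cH_{j-1})\le\Delta$.
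\end{itemize}
Finally, $\|v_{j+1}-Ou\|=\|v_j-u\|$. The triangle inequality and convexity of $W_2^2$ give
\[
o_{j+1}\le o_j+\big(\E\,W_2^2(\Law(Ou\mid\cG),\Unif)\big)^{1/2}.
\]
Lemma~\ref{lem:one} with $B'=B+\Delta$ now proves~\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each part we draw $P$ from a prior. We show that every averaging \textit{scheme} has $F(\hat x)-F^*$ at least a constant times the claimed bound, with probability at least $3/4$. The same then holds for some fixed $P$. For that $P$, the corresponding averaging algorithm incurs this loss with probability at least $1/2$, which bounds its excess risk. To obtain a single loss for both parts and all $(k,C)$, take the disjoint union of the data universes below.

Given $(P,\omega,Y_{<t})$, the messages of phase $t$ are independent. By~\eqref{eq:cal}, each has expected conditional variance at most $\eps^2/2$.

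\paragraph{Part (a).} This is a score argument in the style of~\cite{CWZ23,BO21}. Set
\[
\lambda=\min\left\{\frac12,\frac{\sqrt d}{40\eps\sqrt{Cnm}}\right\}.
\]
Draw $G\sim\mathcal N(0,I_d)$ and put $\vartheta=G/\sqrt d$. A sample is $z=\lambda\vartheta+\xi/\sqrt d$, with $\xi\sim\mathcal N(0,I_d)$. The loss is $f(x,z)=-\langle\Pi(z),x\rangle/3$, where $\Pi$ projects onto the ball of radius $3$.

By symmetry, $\E\,\Pi(z)=\lambda'\vartheta$ for a scalar $\lambda'$. Suppose $\|\vartheta\|\le2$. The map $r\mapsto\langle\Pi(r\vartheta+\xi/\sqrt d),\vartheta\rangle$ is nondecreasing and has mean zero at $r=0$. It has slope $\|\vartheta\|^2$ on $[0,\lambda]$ whenever $\|\xi\|\le2\sqrt d$, an event of probability at least $3/4$. Hence $\lambda'\ge3\lambda/4$, and
\begin{equation}\label{eq:lingap}
F(x)-F^*\ge\tfrac\lambda4\big(\|\vartheta\|-\langle\vartheta,x\rangle\big).
\end{equation}

Let phase $t$ contain $N_t$ samples. Their score with respect to $G$ is $S_t=\lambda\sum\xi\sim\mathcal N(0,\lambda^2N_tI)$. Put $\bar S_t=\E[S_t\mid G,\omega,Y_{\le t}]$. Later phases use fresh data, so conditioning on all of $Y$ gives the same value. By (F2) and (F1),
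\[
\E\|\bar S_t\|^2\le2\lambda^2N_t\cdot C\eps^2/4.
\]
The $\bar S_t$ are martingale differences, so $\E\|\sum_t\bar S_t\|^2\le\lambda^2\eps^2Cnm$. Integrating by parts in $G$, against the joint density of $G$ and the data, gives
\[
\E\langle G,\hat x\rangle^2=\E\|\hat x\|^2+\E\Big[\langle G,\hat x\rangle\Big\langle\hat x,\sum_t\bar S_t\Big\rangle\Big].
\]
By Cauchy--Schwarz, $(\E\langle G,\hat x\rangle^2)^{1/2}\le1+\lambda\eps\sqrt{Cnm}$. For $d\ge1600$, this gives $\E\langle\vartheta,\hat x\rangle^2\le1/400$. Chebyshev's inequality shows that $\langle\vartheta,\hat x\rangle\le1/4$ and $\|\vartheta\|\in[1/2,2]$ with probability at least $9/10$. On this event, \eqref{eq:lingap} is at least $\lambda/16$. \qed

\paragraph{Part (b), Step 1: the instance.} Let $\ell=k+2$ and $p=\lfloor d/(\ell+1)\rfloor$. The hypothesis implies $d\ge k^{12}/c^2$. So for small $c$, we have $p\asymp d/\ell$, and $p/\ell^3$ exceeds any desired constant. The hypothesis also gives $\alpha^2\le C/(nm)\le1$. For a small constant $c_3$ chosen below, set
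\begin{gather*}
\kappa=\frac{c_3\alpha^2}{\ell^7},\qquad q=\lceil\kappa p\rceil,\qquad \nu=\max\Big\{\frac1\beta,\sqrt{\frac qp}\Big\},\qquad w=\frac\kappa\nu,\\
b=\frac1{\sqrt{\ell+1}},\qquad \lambda=\frac{wb}{144\ell},\qquad \rho^2=\frac{b^2}{576\ell}.
\end{gather*}
Since $\kappa p\le q\le2\max\{1,\kappa p\}$, we have $w\le1$ and
\begin{equation}\label{eq:w}
w\gtrsim\min\{\beta\kappa,\ \sqrt p\,\kappa,\ \sqrt\kappa\}.
\end{equation}

Write $x=(x_0,\dots,x_\ell)$ with $x_j\in\R^p$, ignoring leftover coordinates, and let $x^{[j]}=(x_{j-1},x_j)$. Draw $\Theta$ as in the chasing game, and define
\[
\Sigma_j=\begin{pmatrix}I&-O_j^\top\\-O_j&I\end{pmatrix}+\rho^2I .
\]
Its eigenvalues are $\rho^2$ and $2+\rho^2$, each with multiplicity $p$. Its quadratic form is
\[
E_j(x):=\langle x^{[j]},\Sigma_jx^{[j]}\rangle=\|x_j-O_jx_{j-1}\|^2+\rho^2\|x^{[j]}\|^2 .
\]

A sample is $z=(V_1,\dots,V_\ell)$, with components that are independent given $\Theta$. With probability $\kappa p/q$, the matrix $V_j\in\R^{q\times2p}$ has independent rows from $\mathcal N(0,\Sigma_j/p)$. Otherwise $V_j=0$. With $\psi(r)=\sqrt{r^2+\nu^2}-\nu$, define
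\[
f(x,z)=-\lambda\langle e_1,x_0\rangle+\sum_{j=1}^\ell\psi\big(\|V_jx^{[j]}\|\big)\,\mathbf 1\{\|V_j\|\le6\}.
\]
Each summand is convex, $6$-Lipschitz and $36\beta$-smooth. The odd summands act on disjoint coordinates, as do the even ones. Thus $f$ is $13\sqrt\ell$-Lipschitz and $72\beta$-smooth. At the end we divide it by $72\sqrt\ell$.

\paragraph{Step 2: a good solution finds the end of the chain.} Let $F_j$ be the expectation of the $j$-th summand. We claim that for $\|x\|\le1$,
\begin{equation}\label{eq:Fj}
\frac w{144}E_j(x)\le F_j(x)\le\frac w2E_j(x).
\end{equation}
The upper bound follows from $\psi(r)\le r^2/(2\nu)$ and $\E\|V_jx^{[j]}\|^2=\kappa E_j(x)$.

For the lower bound, condition on $V_j\ne0$ and put $r^2=qE_j(x)/p\le3\nu^2$. Then $\|V_jx^{[j]}\|^2$ has the law of $r^2\chi_q^2/q$. By the Paley--Zygmund inequality, it is at least $r^2/2$ with probability at least $1/12$. By (F4), $\|V_j\|>6$ with probability at most $e^{-p/2}\le1/24$. Also $\psi(r/\sqrt2)\ge r^2/(6\nu)$. Hence $F_j(x)\ge(\kappa p/q)\,r^2/(144\nu)$, which proves~\eqref{eq:Fj}.

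At the unit vector $b(v_0,\dots,v_\ell)$, the upper bound in~\eqref{eq:Fj} gives
\[
F^*\le-\lambda b+w\rho^2=-3\lambda b/4.
\]
For general $x$, put $r_j=\|x_j-O_jx_{j-1}\|$. Since $\langle v_j,O_jx_{j-1}\rangle=\langle v_{j-1},x_{j-1}\rangle$, telescoping gives $\langle e_1,x_0\rangle\le\langle v_\ell,x_\ell\rangle+\sum_jr_j$. Therefore
\[
F(x)\ge-\lambda\langle v_\ell,x_\ell\rangle+\sum_j\Big(\frac{wr_j^2}{144}-\lambda r_j\Big)\ge-\lambda\langle v_\ell,x_\ell\rangle-\frac{36\ell\lambda^2}w .
\]
The last fraction equals $\lambda b/4$. We conclude that
\begin{equation}\label{eq:sound}
\langle v_\ell,x_\ell\rangle\le b/4\quad\Longrightarrow\quad F(x)-F^*\ge\lambda b/4\gtrsim w/\ell^2 .
\end{equation}

\paragraph{Step 3: simulating the scheme.} Let $T=m\lfloor n/C\rfloor$, and let $Q_j$ be the law of $T$ independent copies of $V_j$. This law depends on $O_j$ alone. No group has more than $T$ samples. So, given $(\omega,Y_{<t})$, each message $a_{t,g}$ is a function of a draw from $Q_1\otimes\dots\otimes Q_\ell$. For a large constant $c_2\ge4$, set
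\[
J=\lceil c_2\ell^3\eps C/\sqrt d\,\rceil .
\]
Since $\eps C\ge\sqrt d$, we have $J\ge4$ and $JT\le2c_2\ell^3/\alpha^2$.

We play the chasing game with seed $\omega$. In round $1$, player $j$ posts $J$ independent draws from $Q_j$, and the helper is silent. Round $t+1$ simulates phase $t$. Apply Lemma~\ref{lem:lin} to each $a_{t,g}$, using the posted draws, to obtain $\hat a_{t,g}$ and $\mu_{t,g,j}$. Let $Z_{t,0},\dots,Z_{t,\ell}$ be fresh independent draws from $\mathcal N(0,I/(\ell+1))$.
\begin{itemize}
\item Player $j$ posts $\sum_g\mu_{t,g,j}+Z_{t,j}$. This needs only $O_j$ and the board.
\item The helper draws the fresh data of phase $t$ and posts $e_t+Z_{t,0}$, where
\[
e_t=\sum_g\Big(a_{t,g}-\hat a_{t,g}-\sum_j\mu_{t,g,j}\Big).
\]
\end{itemize}
The vector $\sum_g\hat a_{t,g}$ is determined by the board. Adding it to the $\ell+1$ posts gives exactly
\[
Y_t=\sum_ga_{t,g}+\sum_{j=0}^\ell Z_{t,j}.
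\]
So after $k+1=\ell-1$ rounds, the board determines a run of the scheme with the correct law. This formula also shows, by induction, that the run $(\omega,Y_1,\dots,Y_k)$ is independent of the draws of round $1$, given $\Theta$.

\paragraph{Step 4: the costs.} By this independence, Lemma~\ref{lem:lin} applies conditionally on $(\Theta,\omega,Y_{<t})$. Write $e_t$ as the sum of the centered messages minus the sum of the linearization errors. The centered messages are conditionally independent of each other and of those errors. Using Minkowski's inequality over the groups for the errors and for the $\mu_{t,g,j}$, we get
\[
\E\|e_t\|^2\le\frac{\eps^2C}2+\frac{\eps^2C^2}{2J^2},\qquad \E\Big\|\sum_g\mu_{t,g,j}\Big\|^2\le\frac{\eps^2C^2}{2J}.
\]
By (F1), the hints have total cost
\[
\Delta\le\ell^2\eps^2\Big(C+\frac{C^2}{J^2}\Big)\lesssim(c+c_2^{-2})\,\frac p{\ell^3}.
\]
Here we used $\eps^2C\le\eps C\le cd/k^6$ and the choice of $J$. In the same way, the messages of one player after round $1$ cost at most
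\[
\frac{\ell^2\eps^2C^2}J\le\eps C\sqrt d\lesssim\frac{cp^2}{\ell^3}.
\]

For round $1$, compare each row of a nonzero $V_j$ with $\mathcal N(0,(1+\rho^2)I/p)$, a law that does not depend on $\Theta$. The KL divergence is
\[
\frac p2\log\frac{(1+\rho^2)^2}{\rho^2(2+\rho^2)}\le p\log\frac1\rho\le2\ell p .
\]
A player posts $JT\kappa p$ such rows in expectation. So its first message costs at most
\[
2\ell JT\kappa p^2\le4c_2c_3\,p^2/\ell^3.
\]

\paragraph{Step 5: conclusion.} Let $c_1>0$ be an absolute constant such that, in Lemma~\ref{lem:chase},
\[
B\le\frac{c_1p^2}{\ell^3}\quad\text{and}\quad\Delta+1\le\frac{c_1p}{\ell^3}\quad\Longrightarrow\quad\E\langle y,v_\ell\rangle^2\le\frac{b^2}{64}.
\]
Choose $c_2$ large, and then $c_3$ and $c$ small. By Step 4, both conditions hold. Take $y=\hat x_\ell$. Chebyshev's inequality gives $\langle v_\ell,\hat x_\ell\rangle\le b/4$ with probability at least $3/4$.

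On this event, \eqref{eq:sound} and~\eqref{eq:w} show that the normalized loss $f/(72\sqrt\ell)$ satisfies
\[
F(\hat x)-F^*\gtrsim\ell^{-5/2}\min\{\beta\kappa,\sqrt p\,\kappa,\sqrt\kappa\}\gtrsim k^{-10}\min\{\beta\alpha^2,\sqrt d\,\alpha^2,\alpha\}.
\]
Decreasing $c$ if necessary completes the proof. \qed

\section{Limitations}

Our lower bounds concern the algorithms of Definition~\ref{def:avg}. They are not lower bounds for all linear-time private algorithms. The proof uses four features of that definition: messages are added, the noise covers a whole message, no user appears twice, and no group has more than $n/C$ users.

Theorem~\ref{thm:lower}(b) also needs $\eps C\lesssim d/k^6$. This holds automatically when $\eps n\lesssim d/k^6$, but it excludes the largest values of $C$ when $\eps n\approx d$. The bound matches Theorem~\ref{thm:upper} only under the conditions of Corollary~\ref{cor:tight}. We have not optimized the powers of $k$ or the exponent in Theorem~\ref{thm:all}.

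\end{document}
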